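# Noiseless Sum Queries on I.I.D. Records: A Sharp Asymptotic Privacy Condition for Every Distribution

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study $m$ fixed sum queries answered exactly on a database made of one target record and $n$ i.i.d. records. Duan stated that the answers are $(\epsilon,\delta)$-private for large $n$ if the least eigenvalue of the covariance matrix exceeds $2m^2\log(2m/\delta)/(n\epsilon^2)$. We replace this with a theorem that holds for every distribution and every change $v$ in the target's contribution. Either the change is detected with certainty for all $n$, or the privacy curve at scale $\epsilon\asymp n^{-1/2}$ converges to that of a gaussian mechanism. We identify its squared sensitivity $J(v)$ as a Mahalanobis distance in the space of *all* sum queries whose answers follow from the published ones. As $\epsilon\to0$, uniformly in $\delta\le\epsilon/e$, it suffices to have $(2J(v)+o(1))\log(\epsilon/\delta)/\epsilon^2$ records, and the constant is optimal. Under a qualitative regularity condition, met by grid-valued data and by data with a density, we obtain an eigenvalue condition for small $\epsilon$ with $m$ in place of $m^2$ and with the best constant. It protects every record value and extends to adversaries with side information on every record. Without regularity, we show that no eigenvalue condition suffices.

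**Keywords:** differential privacy, sum queries, noiseless privacy, random walks

## 1. INTRODUCTION

We consider a curator who publishes exact sums over many individuals. An adversary who does not know the other records sees their total as a random perturbation of the target's contribution. The question is how much privacy this perturbation provides.

Duan [10] gave an answer in terms of the covariance matrix $V$ of one record's contribution in $[0,1]^m$. With $n$ denoting the number of records other than the target, his main theorem asserts $(\epsilon,\delta)$-privacy when $n$ is sufficiently large and

$$\lambda_{\min}(V)>\frac{2m^2\log(2m/\delta)}{n\epsilon^2}.\tag{1}$$

The argument replaces the sum by its gaussian limit. Convergence in distribution does not control likelihood ratios, however, and the statement fails for some distributions (section 4.1). For well-behaved distributions, (1) loses a factor of $m$.

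In this paper we find the quantity that governs privacy for an arbitrary distribution. An exact sum may also answer sum queries that nobody asked. For example, a sum of logarithms of integers reveals how often each prime divides their product. We call these *implied queries*, and we prove that, unless the target is exposed outright, they account for all of the leakage to first order. The results are as follows.

1. **Every distribution (theorem 1).** For each change in the target that is not always detectable, we compute the limiting privacy curve. For sufficiently small $\epsilon$ we give a sufficient sample size that holds for all $\delta$ and has the optimal constant. No density, lattice or moment assumption is made.

2. **The optimal eigenvalue condition (theorem 2).** Under a regularity condition that covers grids and densities, (1) can be replaced by
$$\lambda_{\min}(V)\ge\frac{(2+\kappa)\,m\max\{1,\log(\epsilon/\delta)\}}{n\epsilon^2}.\tag{2}$$
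This holds for any $\kappa>0$, all $\delta$, and all $\epsilon$ below a threshold that depends on $\kappa$ and the distribution. Neither the factor $m$ nor the constant 2 can be lowered. With side information on each record, the same holds under the corresponding regularity condition, with $V$ the average conditional covariance.

3. **A finite-sample form (theorem 3).** Under a spectral gap assumption, we bound the correction term for all $\epsilon\le1$ and all $\delta$.

## 2. PRELIMINARIES

Logarithms are natural, and $C$ denotes universal constants that may change from line to line. For functions and random variables, $\|\cdot\|$ is the $L^2$ norm.

### 2.1 Sum Queries

A fixed map $g$ sends a record to its vector of $m$ query values. The contributions $X_1,X_2,\dots$ of the records other than the target are i.i.d. with law $\mu$ on $\mathbb R^m$. Put $S_n=X_1+\dots+X_n$ and let $P_n$ be its law. If the target contributes $x$, the curator publishes $x+S_n$. A superscript $v$ denotes translation of a measure, so $P_n^v$ is the law of $S_n+v$.

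### 2.2 Differential Privacy

As in [10], we use the inequality of $(\epsilon,\delta)$-differential privacy [11], with probabilities taken over the unknown records. Comparing targets $x$ and $x'$ amounts to comparing $P_n^v$ with $P_n$ for $v=x-x'$.

**DEFINITION 1.** *The privacy curve of a shift $v$ is*
$$\delta_n(\epsilon;v)=\sup_E\max\{P_n^v(E)-e^\epsilon P_n(E),\ P_n(E)-e^\epsilon P_n^v(E)\}.$$
*The sum is $(\epsilon,\delta)$-private on a set $R$ if $\delta_n(\epsilon;x-x')\le\delta$ for all $x,x'\in R$.*

The curve is nonincreasing in $n$, because adding an independent record is post-processing. The second term for $v$ is a translate of the first term for $-v$. Throughout,
$$L=\max\{1,\log(\epsilon/\delta)\},\qquad\text{so that }\epsilon e^{-L}\le\delta .$$

For finite measures with densities $p,q$ relative to a common measure, let $h=(\int(\sqrt p-\sqrt q)^2)^{1/2}$ be their Hellinger distance. We write
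$$\eta_n(v)=2h(P_n,P_n^v),\qquad \nu_n=P_n\wedge P_n^{-v},\qquad \alpha_n(v)=\nu_n(\mathbb R^m).$$
Both $\nu_n$ and $\nu_n^v$ are dominated by $P_n$. The total variation distance between $P_n$ and $P_n^v$ is $1-\alpha_n\le\eta_n/2$. The function $\eta_n$ is even, subadditive and lower semicontinuous.

We call $v$ *maskable* if $\alpha_k(v)>0$ for some $k$, and *exposed* otherwise. The difference of two atoms of $\mu$ is maskable, with $k=1$.

### 2.3 Adversary Model

The adversary knows $\mu$ and has unlimited computing power. Records known in full can be subtracted and are not counted in $n$. The other records are intact, as in [10], except in section 6, where each of them may be partly known.

## 3. RELATED WORK

Bhaskar et al. [4] formalized noiseless privacy and treated Boolean and gaussian data. Bassily et al. [3] developed a general framework for distributional privacy, and Desfontaines et al. [9] analyzed counts under partial knowledge. Grining and Klonowski [12] gave explicit bounds for Bernoulli sums and approached general scalar sums through the Berry–Esséen theorem. That theorem controls threshold tests, whereas definition 1 involves all events. Breutigam and Reischuk [6] handle several queries by partitioning the database.

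Gaussian limits for privacy curves are known in special cases. Azize and Basu [1] derive a Mahalanobis formula for membership inference on means with independent coordinates. Shvets [18] finds the local privacy curve of shuffled histograms over a finite alphabet. For lattice laws and smooth densities, such a limit is also what classical local expansions give. Those expansions are unavailable for general $\mu$, where the Mahalanobis formula can be wrong.

For general $\mu$, the closest result is due to Murphy [15], building on Mineka's coupling [14]. He shows that the maskable shifts form a group and that each has total variation distance $O(n^{-1/2})$. The split into exposed and maskable shifts is therefore not ours. What we add is the existence of the limit, the formula for its constant, the whole limiting curve, and a bound with that constant for all $\delta$. We know of no earlier version of these for general distributions.

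Our proofs borrow several ideas. Conditional expectations given a sum were studied by Zabell [19] under regularity assumptions, and through Hoeffding's decomposition by Dembo, Kagan and Shepp [8]. Lemma 2 is an analogue of the Boltzmann–Gibbs principle of Brox and Rost [7], and its proof follows the usual proof of the mean ergodic theorem. Bounding $\delta$ by the positive part of an i.i.d. sum appears in the analysis of shuffling [2].

## 4. PRIVACY AND COVARIANCE

### 4.1 Unsafe Sums

There is a Cantor set $\mathcal C\subset[0,1]$ that is linearly independent over $\mathbb Q$ [17, ch. 5]. A sum of elements of $\mathcal C$ determines the multiset of its terms.

**Total exposure.** Let the $m$ coordinates be independent, each with the same nonatomic law on $\mathcal C$. Then $V$ is a positive multiple of the identity, so (1) holds for large $n$. Take $x,x'\in\mathcal C^m$ that differ in coordinate $j$. The number $x_j$ occurs among the terms of the $j$th sum with probability one if the target is $x$, and with probability zero if it is $x'$. Hence $\delta_n(\epsilon;x-x')=1$ for all $n$ and $\epsilon$. The main theorem of [10] thus needs a further hypothesis.

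**Partial exposure.** Let $d$ be uniform on $\{1,\dots,N\}$ and let $g(d)=\log d/\log N$. All differences of values are maskable, and $1/V=O(\log^2N)$. Yet for each prime $p\in(N/2,N]$, the sum reveals the exact number of records equal to $p$. This count has variance below $1/N$ per record, so it is far more revealing than $V$ suggests.

### 4.2 Implied Queries

Let $L^2_0(\mu)$ be the space of square-integrable functions with mean zero.

**DEFINITION 2.** *A function $\phi\in L_0^2(\mu)$ is an implied query if for every $n$ there is a Borel function $F_n$ with*
$$\phi(X_1)+\dots+\phi(X_n)=F_n(S_n)\quad\text{almost surely.}$$

The implied queries form a closed subspace $\mathcal I$. Let $\Pi$ be the orthogonal projection onto it. A maskable shift moves the answer to each implied query by a fixed amount.

**LEMMA 1.** *Let $\phi\in\mathcal I$.*

*(a) For each maskable $v$ there is a unique number $\phi[v]$ such that, for all $n$, $F_n(s+v)-F_n(s)=\phi[v]$ for $\nu_n$-almost every $s$.*

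*(b) There is a set of full $\mu$-measure on which $\phi[x-x']=\phi(x)-\phi(x')$ whenever $x-x'$ is maskable.*

PROOF. (a) Choose $k$ with $\nu_k\ne0$. We have $F_{n+k}(s+t)=F_n(s)+F_k(t)$ for $P_n\otimes P_k$-almost every $(s,t)$. For $\nu_n\otimes\nu_k$-almost every $(s,t)$, this identity holds at both $(s+v,t)$ and $(s,t+v)$. Therefore
$$F_n(s+v)-F_n(s)=F_k(t+v)-F_k(t).$$
Taking $n=k$ and using Fubini's theorem, the right side is $\nu_k$-almost everywhere constant. The claim for all $n$ follows.

(b) Take the set of $x$ such that, for every $n$, $F_{n+1}(x+s)=\phi(x)+F_n(s)$ for $P_n$-almost every $s$. Let $x,x'$ lie in this set and put $v=x-x'$. For $\nu_k$-almost every $s$,
$$\phi(x)+F_k(s)=F_{k+1}(x+s)=\phi(x')+F_k(s+v).\qquad\square$$

**DEFINITION 3.** *The squared sensitivity of a maskable shift is*
$$J(v)=\sup\{\phi[v]^2:\ \phi\in\mathcal I,\ \|\phi\|\le1\}.$$

If $V$ exists and is invertible, the centered linear functions are implied, and they give $J(v)\ge v^TV^{-1}v$. In the second example above, $J\ge N$ when the target changes from such a prime $p$ to any other value.

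## 5. PRIVACY OF SUM QUERIES

We first show that conditioning on a long sum acts like the projection $\Pi$. We then write the likelihood ratio as a conditional expectation of this kind.

### 5.1 A Probability Tool

For $f\in L_0^2(\mu)$ define
$$Q_nf=E\Big[n^{-1/2}\sum_{i\le n}f(X_i)\,\Big|\,S_n\Big]=\sqrt n\,E[f(X_1)\mid S_n].$$
Then $\|Q_nf\|\le\|f\|$, with equality exactly when $\sum_{i\le n}f(X_i)$ is almost surely a function of $S_n$. The operators $T_k=Q_k^*Q_k$ on $L_0^2(\mu)$ therefore satisfy $0\le T_k\le I$ and
$$\mathcal I=\bigcap_k\ker(I-T_k).$$

Let $u$ be a centered, symmetric, square-integrable function of $X_1,\dots,X_k$, and put $u_1(X_1)=E[u\mid X_1]$. For $n\ge k$, let $U_n$ be the average of $u$ over all $k$-subsets of $X_1,\dots,X_n$. Hoeffding's decomposition [13] splits $u$ and $U_n$ into orthogonal parts of degrees $d=1,\dots,k$. Their squared norms are $\binom kd\sigma_d^2$ for $u$ and $\binom kd^2\binom nd^{-1}\sigma_d^2$ for $U_n$, where $\sigma_1=\|u_1\|$. The degree-one part of $U_n$ is $\frac kn\sum_iu_1(X_i)$.

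For $d\ge2$ we have $\binom kd/\binom nd\le(k/n)^2$. Exchangeability gives $E[u\mid S_n]=E[U_n\mid S_n]$. Hence
$$\big\|\sqrt n\,E[u\mid S_n]-Q_n(ku_1)\big\|\le\frac{k}{\sqrt n}\|u\|,\qquad k\|u_1\|^2\le\|u\|^2.\tag{3}$$

**LEMMA 2.** *For every $\mu$, every $f\in L_0^2(\mu)$ and all $n\ge k$,*
$$\|Q_n(I-T_k)f\|\le\sqrt{k/n}\,\|f\|.\tag{4}$$
*Moreover, $\big\|Q_nf-n^{-1/2}\sum_{i\le n}(\Pi f)(X_i)\big\|\to0$.*

PROOF. Take $u=E[f(X_1)\mid S_k]=Q_kf/\sqrt k$. Then $\|u\|\le\|f\|/\sqrt k$. For every $f'\in L_0^2(\mu)$,
$$\langle f',T_kf\rangle=E[Q_kf'\,Q_kf]=kE[f'(X_1)u],$$
so $T_kf=ku_1$. Since $u=E[f(X_1)\mid S_k,X_{k+1},\dots,X_n]$, the tower property gives $\sqrt nE[u\mid S_n]=Q_nf$. Now (3) gives (4).

The $Q_n$ are contractions. By (4), $\|Q_nf\|\to0$ for every $f$ in the closed span of the ranges of the operators $I-T_k$. These operators are self-adjoint, so that closed span is $\mathcal I^\perp$. Thus $\|Q_n(f-\Pi f)\|\to0$. Finally, $Q_n\Pi f=n^{-1/2}\sum_i(\Pi f)(X_i)$ by definition 2. $\square$

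### 5.2 Hiding the Shift in One Block

Fix $v$ and a block length $k$. Choose Borel versions $a=d\nu_k/dP_k$ and $b=d\nu_k^v/dP_k$ with values in $[0,1]$. Both have mean $\alpha_k$ under $P_k$. For every Borel $F\ge0$,
$$E[a(S_k)F(S_k+v)]=E[b(S_k)F(S_k)].\tag{5}$$
For $n\ge k$, let $Y_1,\dots,Y_r$ be the sums of $r=\lfloor n/k\rfloor$ disjoint blocks of $k$ records. Put $A=\sum_ia(Y_i)$ and $B=\sum_ib(Y_i)$.

**LEMMA 3.** *For each $t>0$ there is a random variable $W$ such that*
$$0\le W\le\frac B{\max\{t,A-1\}},\qquad W\ge\frac B{A+1}\ \text{ on }\{A\ge t+1\},$$
*and $P_n^v=wP_n+\rho$. Here $w(S_n)=E[W\mid S_n]$, and $\rho$ is a nonnegative measure of mass $\Pr[A<t]$.*

PROOF. Let $\omega(z)=1/z$ for $z\ge t$ and $\omega(z)=0$ otherwise. Then $1\{A\ge t\}=\sum_ia(Y_i)\omega(A)$. Apply (5) to $Y_i$ in the $i$th term, holding the records outside that block fixed. This gives
$$E[F(S_n+v)1\{A\ge t\}]=E[F(S_n)W],$$
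where
$$W=\sum_ib(Y_i)\,\omega\big(A-a(Y_i)+a(Y_i-v)\big).$$
Each argument of $\omega$ lies in $[A-1,A+1]$, which gives the bounds on $W$. Let $\rho(E)=\Pr[S_n+v\in E,\ A<t]$. $\square$

The Hellinger distance of a single block now yields a guarantee for every $\delta$.

**LEMMA 4.** *Let $0<\epsilon\le1$ and suppose $\eta_k(v)\le\eta\le1/2$. Then $\delta_n(\epsilon;v)\le\delta$ whenever*
$$n\ge\frac{2L}{\epsilon^2}\left(\frac{k\eta^2}{(1-\eta)^2}+13k\epsilon\right).$$

PROOF. Let $p,p'$ be densities of $P_k,P_k^v$. Since $1-a$ and $1-b$ are nonnegative,
$$E(b-a)^2\le E(1-a)^2+E(1-b)^2=\int\frac{(p-p')^2}{\max\{p,p'\}}\le4\int(\sqrt p-\sqrt{p'})^2\le\eta^2.$$
In the equality, the term containing $a$ has been translated by $v$.

Put $\zeta=\max\{\eta,\sqrt\epsilon/2\}\le1/2$ and $t=(1-\zeta)r$. Since $2L/\epsilon\ge1$, the hypothesis gives
$$r\ge\frac{2L}{\epsilon^2}\left(\frac{\eta^2}{(1-\eta)^2}+12\epsilon\right).\tag{6}$$
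By lemma 3, for every event $E$,
$$P_n^v(E)-e^\epsilon P_n(E)\le\Pr[A<t]+E(W-e^\epsilon)_+.$$

The variables $1-a(Y_i)$ lie in $[0,1]$ and have mean at most $\zeta/2$. Chernoff's bound gives $\Pr[A<t]\le e^{-\zeta r/6}$. By (6), $\zeta r/6\ge2L/\sqrt\epsilon\ge L+\log(2/\epsilon)$. The first term is therefore at most $\epsilon e^{-L}/2$.

For the second term, the upper bound on $W$ gives
$$(W-e^\epsilon)_+\le(B-A+1-\epsilon t)_+/t.$$
Put $y=\epsilon(1-\zeta)$ and $s=y/(\zeta^2+y)\in(0,1)$, so that $\epsilon t=ry$. The variable $b-a$ is centered, bounded by 1, and has variance at most $\zeta^2$. Hence
$$\log Ee^{s(b-a)}\le\zeta^2(e^s-1-s)\le\frac{\zeta^2s^2}{2(1-s)}=\frac{sy}2.$$
Using $z_+\le e^{sz-1}/s$, we obtain
$$E(W-e^\epsilon)_+\le\frac{e^{s-1}}{st}e^{-rsy/2}\le\frac{\epsilon}{rsy}e^{-rsy/2}.$$
Moreover,
$$\frac{\epsilon^2}{sy}=\frac{\zeta^2}{(1-\zeta)^2}+\frac\epsilon{1-\zeta}\le\frac{\eta^2}{(1-\eta)^2}+3\epsilon.$$
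So (6) gives $rsy\ge2L$, and the second term is also at most $\epsilon e^{-L}/2$. The same argument applies to $-v$. $\square$

### 5.3 The Likelihood Ratio

Suppose now that $\alpha=\alpha_k(v)>0$. In the notation of (3), set
$$M=k/\alpha^2,\qquad u=(b-a)(S_k)/\alpha,\qquad f=ku_1.$$
Since $\|u\|\le1/\alpha$, (3) gives $\|f\|^2\le M$. For $\phi\in\mathcal I$, lemma 1 gives
$$\langle f,\phi\rangle=E[uF_k(S_k)]=\frac1\alpha\int\big(F_k(s+v)-F_k(s)\big)\,d\nu_k(s)=\phi[v].$$
Thus $\phi_v=\Pi f$ represents the functional $\phi\mapsto\phi[v]$ on $\mathcal I$, and it does not depend on $k$. We call it the *extremal query*. It satisfies
$$J(v)=\|\phi_v\|^2=\phi_v[v]\le M.\tag{7}$$

**LEMMA 5.** *Let $n\ge8M$ and take $t=\alpha r/2$ in lemma 3. Then $\rho$ has mass at most $C(M/n)^2$, and*
$$\big\|\sqrt n\,(w(S_n)-1)-Q_nf\big\|\le\frac{CM}{\sqrt n},\qquad\Big|\sqrt n\,\eta_n(v)-\|Q_nf\|\Big|\le\frac{CM}{\sqrt n}.$$

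PROOF. We have $r\ge n/(2k)$, so $\alpha r\ge\alpha^2r\ge n/(2M)\ge4$. Chernoff's bound gives $\Pr[A<t+1]\le e^{-\alpha r/32}$. This bounds the mass of $\rho$ as claimed.

Let $D=W-1-(B-A)/(\alpha r)$. On $\{A\ge t+1\}$ we have $|W-B/A|\le r/t^2$, and so
$$|D|\le\frac4{\alpha^2r}+\frac{2\,|B-A|\,|A-\alpha r|}{(\alpha r)^2}.$$
Both $B-A$ and $A-\alpha r$ are sums of $r$ independent centered variables bounded by 1. Their $L^8$ norms are thus at most $C\sqrt r$. On $\{A<t+1\}$ we have $|D|\le4/\alpha$. Together these give
$$\|D\|_4\le\frac C{\alpha^2r}\le\frac{CM}n,\qquad\|W-1\|_4\le C\sqrt{M/n}.\tag{8}$$
By exchangeability, $E[(B-A)/(\alpha r)\mid S_n]=E[u\mid S_n]$. The first estimate now follows from (8) and (3), because $k\|u\|\le M$.

For the second estimate, $h(P_n^v,wP_n)^2$ is at most the mass of $\rho$. So $\eta_n$ is within $CM/n$ of $\|2(\sqrt w-1)\|$, the norm being taken under $P_n$. Also
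$$|2(\sqrt w-1)-(w-1)|=(\sqrt w-1)^2\le(w-1)^2.$$
By (8) and Jensen's inequality, the right side has $L^2$ norm at most $CM/n$. Hence $|\eta_n-\|w-1\||\le CM/n$, and the first estimate completes the proof. $\square$

### 5.4 Arbitrary Distributions

Let $G$ be a standard gaussian variable.

**THEOREM 1 (MAIN).** *Let $\mu$ be any probability distribution on $\mathbb R^m$ and let $v\in\mathbb R^m$. If $v$ is exposed, then $\delta_n(\epsilon;v)=1$ for all $n$ and $\epsilon$. Otherwise $J=J(v)$ is finite and the following hold.*

*(a) $n\,\eta_n(v)^2\to J$. If $\epsilon_n\ge0$ and $\sqrt n\,\epsilon_n\to\tau<\infty$, then*
$$\sqrt n\,\delta_n(\epsilon_n;v)\longrightarrow E\big(\sqrt J\,G-\tau\big)_+.$$

*(b) For every $\kappa>0$ there is $\epsilon_0=\epsilon_0(\mu,v,\kappa)>0$ such that, for all $0<\epsilon\le\epsilon_0$ and all $\delta>0$,*
$$n\ge\frac{2(J+\kappa)L}{\epsilon^2}\quad\Longrightarrow\quad\delta_n(\epsilon;v)\le\delta.$$
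*This becomes false if $J+\kappa$ is replaced by a positive number smaller than $J$.*

*(c) Suppose also that $J>0$ and $\phi_v$ is bounded. Then the least $n$ with $\delta_n(\epsilon;v)\le\delta$ is $(2+o(1))JL/\epsilon^2$ as $\epsilon\to0$ and $L\to\infty$, at any relative rate.*

PROOF. For an exposed shift the two laws are mutually singular for every $n$. For a maskable shift, $J$ is finite by (7).

(a) Put $\Phi_n=\sum_{i\le n}\phi_v(X_i)$. Lemmas 2 and 5 give $\sqrt n\,\eta_n\to\|\phi_v\|=\sqrt J$ and
$$\big\|\sqrt n(w(S_n)-1)-\Phi_n/\sqrt n\big\|\to0.$$
Up to the mass of $\rho$, the supremum of $P_n^v(E)-e^{\epsilon_n}P_n(E)$ equals $E(w(S_n)-e^{\epsilon_n})_+$. Multiplied by $\sqrt n$, it is therefore $E(\Phi_n/\sqrt n-\tau)_++o(1)$. The variables $\Phi_n/\sqrt n$ are bounded in $L^2$, so the central limit theorem gives the stated limit. The other direction has the same limit, since $\eta_n$ is even and hence $J(-v)=J(v)$.

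(b) By (a), there is a $k$ with $\eta_k\le1/2$ and $k\eta_k^2/(1-\eta_k)^2\le J+\kappa/2$. Apply lemma 4 with $\epsilon_0=\min\{1,\kappa/(26k)\}$.

Suppose the statement held with some $J'\in(0,J)$ in place of $J+\kappa$. Fix $L\ge1$, and take $\tau=\sqrt{2J'L}$, $\epsilon_n=\tau/\sqrt n$ and $\delta=\epsilon_ne^{-L}$. Part (a) would give $E(\sqrt JG-\tau)_+\le\tau e^{-L}$. As $L\to\infty$ the left side is $e^{-(J'/J)L+o(L)}$, a contradiction.

(c) The upper bound is (b). For the lower bound, fix $c\in(0,1)$. By monotonicity in $n$, it suffices to rule out $\delta_n(\epsilon;v)\le\delta$ for $n=\lceil2c^2JL/\epsilon^2\rceil$ along a sequence with $\epsilon\to0$ and $L\to\infty$. Suppose it holds.

Write $\Phi_n=F_n(S_n)$ and let $N=\{s:F_n(s+v)\ne F_n(s)+J\}$. By lemma 1 and (7), $\nu_n(N)=0$. So there is $N'\subseteq N$ with $P_n(N')=P_n(N)$ and $P_n^{-v}(N')=0$. Privacy applied to $N'+v$ gives $P_n(N)\le\delta$.

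Let $p(y)=\Pr[\Phi_n>y]$. Privacy applied to $\{F_n>y+J\}$ now gives $p(y)\le e^\epsilon p(y+J)+2\delta$. Since $\delta/\epsilon=e^{-L}$ and $1+\epsilon\le e^\epsilon$,
$$p(y)+2e^{-L}\le e^\epsilon\big(p(y+J)+2e^{-L}\big).$$
Iterate this $\lceil(1-c)\sqrt{2nL/J}\,\rceil$ times, starting from $y=c\sqrt{2nJL}$. We obtain
$$p\big(c\sqrt{2nJL}\big)\le e^{2c(1-c)L+o(L)}\Big(p\big(\sqrt{2nJL}\big)+2e^{-L}\Big).$$
For bounded centered i.i.d. terms of variance $J$, Cramér's theorem [16, ch. VIII] states that $\log p(z\sqrt{nJ})=-(1+o(1))z^2/2$ when $z\to\infty$ and $z=o(\sqrt n)$. It applies here because $L/n\to0$. It yields $-c^2\le2c(1-c)-1$, that is, $(1-c)^2\le0$. This is a contradiction. $\square$

The limit in (a) is that of a gaussian mechanism whose ratio of sensitivity to standard deviation is $\sqrt{J/n}$. Taking $\tau=0$ shows that the total variation distance is $\sqrt{J(v)/(2\pi n)}+o(n^{-1/2})$. This gives the exact constant in the bound of [15] on $\mathbb R^m$.

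## 6. THE COVARIANCE CONDITION

We now determine when $J$ can be read off the covariance matrix. In this section $X\in[0,1]^m$.

### 6.1 Side Information

Let $(X_i,Z_i)$ be i.i.d., with $Z_i$ in a standard Borel space. Suppose the adversary sees $Z_1,\dots,Z_n$ as well as $x+S_n$, and define privacy by comparing these joint views. Constant $Z_i$ gives the earlier model.

This setting is a special case of theorem 1. Encode $Z_i$ by a Borel injection into the set $\mathcal C$ of section 4.1, and treat it as an additional query. Its sum reveals exactly the multiset of the $Z_i$. By exchangeability, their order is uniformly random given this multiset and $S_n$. The adversary's view and the sum in $\mathbb R^{m+1}$ can thus be generated from each other without knowing $x$.

Below, the terms "maskable", $J(v)$, $\eta_n(v)$ and $\phi[v]$ refer to the shift $(v,0)$ and the law of $(X,Z)$. This law is singular, which is one reason to allow arbitrary distributions in theorem 1.

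### 6.2 The Optimal Eigenvalue Bound

**LEMMA 6.** *The maskable shifts form a group. For each $\phi\in\mathcal I$, the map $v\mapsto\phi[v]$ is additive and Borel on this group.*

PROOF. By theorem 1, $v$ is maskable exactly when $\eta_n(v)\to0$. Since $\eta_n$ is even and subadditive, these shifts form a group.

Let $E_v=\{s:F_n(s+v)-F_n(s)=\phi[v]\}$. Then $P_n(E_v)\ge\alpha_n(v)\to1$. For maskable $v,v'$ we also have $P_n^v(E_{v'})\to1$. For large $n$, some $s$ therefore lies in $E_v\cap(E_{v'}-v)\cap E_{v+v'}$. This gives $\phi[v+v']=\phi[v]+\phi[v']$. Measurability follows from
$$\arctan\phi[v]=\lim_nE\arctan\big(F_n(S_n+v)-F_n(S_n)\big).\qquad\square$$

**THEOREM 2.** *Let $X\in R\subseteq[0,1]^m$ almost surely, and let $V=E\operatorname{Cov}(X\mid Z)$ be invertible. Assume the following regularity condition: $R-R$ lies in a closed subgroup $\Gamma$ of $\mathbb R^m$ all of whose elements are maskable. Then $J(v)=v^TV^{-1}v$ for all $v\in\Gamma$. Put*
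$$\Delta^2=\sup_{x,x'\in R}(x-x')^TV^{-1}(x-x')\le\frac m{\lambda_{\min}(V)}.$$
*For every $\kappa>0$ there is $\epsilon_0>0$ such that, for all $0<\epsilon\le\epsilon_0$ and all $\delta>0$, the sum is $(\epsilon,\delta)$-private on $R$ whenever*
$$n\ge(2+\kappa)\Delta^2L/\epsilon^2.$$
*In particular, (2) suffices. As $\epsilon\to0$ and $L\to\infty$, the least $n$ that gives privacy on $R$ is $(2+o(1))\Delta^2L/\epsilon^2$.*

PROOF. In a suitable basis, $\Gamma$ has the form $\mathbb R^i\times\mathbb Z^j\times\{0\}$. Every Borel additive function on $\Gamma$ is therefore the restriction of a linear function.

Let $\phi\in\mathcal I$. By lemma 6 there is a $\theta$ with $\phi[v]=\theta^Tv$ on $\Gamma$. By lemma 1(b), $\phi(X,Z)-\theta^TX$ is almost surely a function of $Z$. So
$$\phi=\theta^T(X-E[X\mid Z])+\psi(Z),$$
and the two terms are orthogonal. Conversely, for every $\theta$ the first term is implied, with increment $\theta^Tv$ and variance $\theta^TV\theta$. It follows that
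$$\phi_v=v^TV^{-1}(X-E[X\mid Z]),\qquad J(v)=v^TV^{-1}v.$$
This extremal query is bounded, so theorem 1(c) gives the lower bound on $n$.

It remains to make the upper bound uniform over pairs. We adapt the proof of the uniform convergence theorem for slowly varying functions [5]. Write $|v|_*=(v^TV^{-1}v)^{1/2}$ and $N_k(v)=\sqrt k\,\eta_k(v)$. By theorem 1(a), $N_k\to|\cdot|_*$ pointwise on $\Gamma$. Fix $\gamma>0$ and put
$$U=\{z\in\Gamma:|z|_*\le\gamma\},\qquad H_k=\{z\in\Gamma:|z|_*\le\Delta+\gamma,\ N_k(z)>|z|_*+\gamma\}.$$
The set $U$ has positive Haar measure in $\Gamma$. By dominated convergence, $H_k$ has less than half that measure for large $k$. For every $v\in R-R$ there is then a $z\in U$ with $z\notin H_k$ and $v-z\notin H_k$. Subadditivity gives
$$N_k(v)\le N_k(z)+N_k(v-z)\le\Delta+4\gamma.$$
Apply lemma 4 with $\eta=(\Delta+4\gamma)/\sqrt k$, choosing first $\gamma$ small, then $k$ large, and then $\epsilon_0$ small. $\square$

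For the uniform law on $\{0,1\}^m$ with no side information, $\Delta^2=4m=m/\lambda_{\min}(V)$. So (2) is optimal for every $m$.

### 6.3 Verifying the Regularity Condition

The condition holds in each of the following cases.

1. **Grid-valued queries.** There is no side information, and $R$ is the support of $\mu$ and lies in $q^{-1}\mathbb Z^m$ for an integer $q$. Differences of atoms are maskable and generate a discrete group. This includes all counting queries.

2. **Continuous queries.** For some $k$, the law of $(S_k,Z_1,\dots,Z_k)$ is not singular with respect to the product of Lebesgue measure and the law of $(Z_1,\dots,Z_k)$. Translation is continuous in $L^1$, so all small shifts are maskable. By lemma 6 we may take $\Gamma=\mathbb R^m$ and $R=[0,1]^m$.

3. **Ranges that generate a closed group.** Suppose $R-R$ generates a closed group, as it does when $R$ lies in a grid or has an interior point. By lemma 6, the condition holds unless some pair in $R$ is exposed. For such $R$ it is thus *necessary* for any guarantee with $\delta<1$.

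Without regularity, the error in the covariance formula has a simple measure.

**COROLLARY 1.** *Suppose there is no side information, $V$ is invertible, and $X_1-X_2$ is almost surely maskable. Then*
$$E\,J(X_1-X_2)=2\dim\mathcal I.$$
*The identity $J(v)=v^TV^{-1}v$ holds almost surely at $v=X_1-X_2$ if and only if every implied query is affine.*

PROOF. Let $(\phi_j)$ be an orthonormal basis of $\mathcal I$. By (7) and lemma 1(b), almost surely
$$J(X_1-X_2)=\sum_j\big(\phi_j(X_1)-\phi_j(X_2)\big)^2.$$
Each term has mean 2. The lower bound $v^TV^{-1}v$ has mean $2m$, and the centered affine functions form an $m$-dimensional subspace of $\mathcal I$. $\square$

## 7. DISCUSSION

### 7.1 Convergence

The threshold $\epsilon_0$ can be quantified when queries far from $\mathcal I$ are poorly predicted by a short sum. Say that $\mu$ has *gap $\beta\in(0,1]$ at length $j$* if, for every $f\in L_0^2(\mu)$ orthogonal to $\mathcal I$,
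$$\langle f,(I-T_j)f\rangle=\frac1j\min_FE\Big(\sum_{i\le j}f(X_i)-F(S_j)\Big)^2\ge\beta\|f\|^2.$$

**THEOREM 3.** *Suppose $\alpha_k(v)\ge\alpha>0$ and $\mu$ has gap $\beta$ at some length $j\le k$. For all $0<\epsilon\le1$ and $\delta>0$, we have $\delta_n(\epsilon;v)\le\delta$ whenever*
$$n\ge\frac{2L}{\epsilon^2}\left(\sqrt{J(v)}+C\epsilon^{1/4}\sqrt{\frac k{\alpha^2\beta}}\right)^2,$$
*where $C$ is a universal constant.*

PROOF. Take $f$ and $M$ from section 5.3, and put $M'=k/(\alpha^2\beta)\ge M/\beta$. On $\mathcal I^\perp$, the operator $I-T_j$ has an inverse of norm at most $1/\beta$. For $N\ge8M'$, (4) therefore gives
$$\|Q_N(f-\Pi f)\|\le\beta^{-1}\sqrt{jM/N}\le M'/\sqrt N.$$
By lemma 5, $\sqrt N\eta_N\le\sqrt J+CM'/\sqrt N$. Since $J\le M'$, we also have $\eta_N\le C\sqrt{M'/N}$.

Choose $N=\lceil C_1M'/\sqrt\epsilon\,\rceil$, with a universal $C_1\ge8$ large enough that $\eta_N\le1/2$. Then
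$$\frac{\sqrt N\eta_N}{1-\eta_N}+\sqrt{13N\epsilon}\le\sqrt N\eta_N+2\sqrt N\eta_N^2+\sqrt{13N\epsilon}\le\sqrt J+C\epsilon^{1/4}\sqrt{M'}.$$
Apply lemma 4 with block length $N$. $\square$

As an example, let $\mu$ be any law on $\{0,1\}^m$ with $1/K\le2^m\mu(x)\le K$ for all $x$. By the proof of theorem 2, its implied queries are affine. Under the uniform law, a Walsh function of degree $d$ is an eigenfunction of $T_2$ with eigenvalue $2^{1-d}$, which gives gap $1/2$. Comparing the two measures shows that $\mu$ has gap $1/(2K^3)$ at length 2.

Squared Hellinger distance is subadditive over independent coordinates. So $Cm$ uniform records bring the total variation distance of every shift in $\{-1,0,1\}^m$ below $1/4$. Since $\mu$ is a mixture that gives weight $1/K$ to the uniform law, we may take $k=O(Km)$ and $\alpha=1/2$. The sum is thus private on all of $\{0,1\}^m$ when
$$n\ge\frac{2L}{\epsilon^2}\big(\Delta+CK^2\epsilon^{1/4}\sqrt m\big)^2.$$
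In this class, the threshold on $\epsilon$ for (2) does not depend on $m$.

### 7.2 Scope

The queries are fixed in advance and the unknown records are i.i.d. Theorems 1 and 2 concern a fixed distribution, and their thresholds $\epsilon_0$ depend on it. When $\phi_v$ is unbounded, the sufficient condition in theorem 1(b) still holds for all $\delta$ and its constant is still optimal. In that case we do not claim that it is necessary along every sequence with $\delta/\epsilon\to0$. Finally, the examples of section 4.1 use exact real arithmetic. Rounding each record to a grid restores regularity, but $\epsilon_0$ then depends on the grid.

## 8. CONCLUSION

For exact sums of i.i.d. records, a change in the target is either always detectable or asymptotically protected as by a gaussian mechanism. The sensitivity of that mechanism is determined by the queries that the published sums imply. For regular distributions and small $\epsilon$, this turns Duan's eigenvalue condition into one that is linear in the number of queries and has the best possible constant.
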